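# Cooperative Tile Caching with Unequal Queuing Delays Is Governed by the Number of Slow Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $M$ MEC servers of a collaboration domain have the same queuing delay, an optimal placement of equal-size tiles can be built from short augmenting paths, and one additional cache slot changes the placement of at most $M$ tiles. We ask what remains of this when each server has its own fixed queuing delay and the cloud is no faster than any server.

The answer depends on the number $s$ of servers that are slower than the fastest one. For every vector of delays with $s\ge1$, the worst-case number of tiles that one slot forces to move is $(M-s)s^{s/2}$, up to a factor $2^{O(s)}$. It is therefore $\Theta(M)$ with a single slow server and $M^{(1/2+o(1))M}$ with a single fast server, however small the difference in delay. Optimal placement is fixed-parameter tractable in $s$ for any $M$, and NP-hard with a single fast server. A polynomial-time algorithm attains the optimal latency if each slow server has $O(\sqrt s)$ spare slots, and this order is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

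## 1 Introduction

Virtual Reality (VR) video needs low latency, so it is commonly split into tile files and cached on mobile edge computing (MEC) servers. Nearby servers form a collaboration domain and answer each other's requests. Xia et al. [1] compute the best placement of $N$ tiles on $M$ such servers with their optimized k-shortest paths (OKSP) algorithm.

The speed of OKSP comes from a structural fact [1, Theorem 3]: an augmenting path has at most $2M+1$ edges. Each step thus stores one new copy and transfers at most $M-1$ others. This also matters in operation, because every change of placement has to be carried out over the network.

However, the model charges the same queuing delay at every server, and its authors leave a finer treatment of load to future work. If the delays differ, the profit of a tile depends on which server is its fastest holder, and the graph of [1] no longer describes the problem. This raises a question. *With unequal queuing delays, how many tiles can one additional slot force to move, and can the optimum still be computed?*

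One might expect the answer to depend on the spread of the delays, or on the number of exceptional servers. The right parameter turns out to be the number $s$ of servers slower than the fastest. With 33 equal servers, one slot changes at most 33 tiles. If one of them is faster by any positive amount, one slot can change more than $9\cdot10^8$ tiles of a sufficiently large catalog.

Throughout, tiles have equal size, queuing delays do not depend on the placement, and the cloud is no faster than any server. The contributions are the following.

- **Update size.** For every delay vector with $s\ge1$, the worst-case number of tiles changed by one slot lies between $(M-s)8^{-s}s^{s/2}$ and $(M-s+1)(s+1)10^s s^{s/2}$ (Theorems 1 and 4).
- **Run time.** An optimum can be computed in deterministic time $f(s)\cdot\mathrm{poly}$. For integer costs at most $W$, randomized time $2^{O(s^2\log(s+1))}(NMW)^{O(1)}$ suffices (Theorem 2). With one fast server the problem is NP-hard, and an exponent $O(s^{2-\zeta})$ with $\zeta>0$ would refute the ILP Hypothesis (Theorem 5).
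- **Spare storage.** In polynomial time one can match the optimal latency using $O(\sqrt s)$ spare slots on each slow server and none on the others (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $o(\sqrt s)$ spare slots on every server do not suffice (Theorem 6).

Sect. 2 discusses earlier work and Sect. 3 describes the system. Sect. 4 proves the upper bounds, Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Related Work

Flow formulations of cooperative caching go back to Leff et al. [2] for uniform delays and to Korupolu et al. [3] for hierarchical delays. For general metrics, Baev et al. [4] give a constant-factor approximation, and Etesami [5] has improved the factor to $1+2e$. Poularakis and Tassiulas [6] prove NP-hardness for hierarchies in which requests are routed upwards.

Other papers use the total number of caches as the parameter. Angel et al. [7] and Ganian et al. [8] give algorithms that are polynomial for fixed $M$. Pintér and Stangl [9] prove fixed-parameter tractability in $M$. Their integer program also covers our problem and gives time $M^{O(M^2)}\cdot\mathrm{poly}$, and they ask whether the dependence on $M$ can be sharpened. Ghandeharizadeh et al. [10] note that a basic fractional placement splits at most $M$ items. Our bounds replace $M$ by $s$, so the number of fastest servers is unrestricted. We know of no earlier study of this parameter, or of the update size under unequal delays.

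Several techniques come from outside caching. Our sensitivity argument follows Cook et al. [11]. Eisenbrand et al. [12] combine sensitivity with exact-weight algorithms for feasibility problems on matroids, and we reuse their way of merging constraints. We also use color coding [13]. The ill-conditioned matrices in the Appendix are a variant of those of Håstad [14] and Alon and Vu [15]. The rounding combines Spencer's theorem [16] with the bitwise method of Lovász et al. [17]. Its lower bound adapts an idea of Charikar et al. [18]. Here we need an $\ell_1$ form of their discrepancy bound, because a spare slot on one server can pay for a loss on another.

## 3 System Architecture

### 3.1 Network Architecture

As in [1], a cloud server holds all $N$ tiles, and the $M$ MEC servers are joined by links of equal bandwidth. Server $j$ can store $P_j$ tiles. The only change is that server $k$ has its own queuing delay $q_k\ge0$, which replaces the common value $T_{q1}+T_{q2}$.

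A server is *fast* if its queuing delay is minimum, and *slow* otherwise. Let $F$ and $L$ be the sets of fast and slow servers, with $m=|F|\ge1$ and $s=|L|$. Slow servers may all have different delays.

### 3.2 Transmission Process

A request first reaches its home server, which answers if it stores the tile. Otherwise the holder with the least queuing delay answers. If no MEC server holds the tile, the cloud answers. The delay between the device and its home server does not depend on the placement, so we omit it.

## 4 Cache Strategy

We first express the latency as a cost function, then as a circulation with $s$ side constraints, and finally derive the algorithms.

### 4.1 Delay Analysis

Let $w_{ij}$ be the number of requests for tile $i$ at server $j$. Let $b_{ij}$ be their total transmission time between MEC servers, and $c_{ij}$ their total delay from the cloud. All data are nonnegative rationals. Serving these requests from another server $k$ costs
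$$\ell_{ij}(k)=b_{ij}+w_{ij}q_k,$$
and we assume $\ell_{ij}(k)\le c_{ij}$ for all $k$. Write $\ell_{ij}$ for the value when $k$ is fast. Storing tile $i$ on a set $X$ of servers costs
$$C_i(X)=\sum_{j\notin X}\min_{k\in X}\ell_{ij}(k)\quad(X\ne\emptyset),\qquad C_i(\emptyset)=\sum_jc_{ij}.$$

A *placement* $S=(S_1,\dots,S_N)$ has cost $C(S)=\sum_iC_i(S_i)$ and loads $n_j=|\{i:j\in S_i\}|$. It is feasible if $n_j\le P_j$ for all $j$. The least cost of a feasible placement is $\mathrm{OPT}$.

The *update size* $\Gamma(q)$ is the least number with the following property. For every instance with delay vector $q$, every optimal placement $S$ and every server $j$, some optimal placement $S'$ for the capacities $P+\mathbf e_j$ has $S'_i\ne S_i$ for at most $\Gamma(q)$ tiles.

### 4.2 Abstraction Method

We build a network $G$ with a hub $o$, a node for each fast server, and two nodes for each tile: a *tile node* $i$ and a *selector* $i'$. Slow servers appear only as labels.

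**Hub → Selectors.** The arc $o\to i'$ has cost 0 and must carry exactly one unit. We call these arcs *fixed*.

**Selector arcs.** For each $T\subseteq L$ there are two unit-capacity arcs with label $T$. The arc $i'\to o$ costs $C_i(T)$, and the arc $i'\to i$ costs $\sum_{j\notin T}\ell_{ij}$.

**Hub → Tile Nodes.** The arc $o\to i$ has capacity $m$ and cost 0.

**Tile Nodes → Fast Servers → Hub.** For $f\in F$, the arc $i\to f$ has capacity 1 and cost $-\ell_{if}$. The arc $f\to o$ has capacity $P_f$ and cost 0.

For a vector $x$ on the arcs and $j\in L$, let $\Lambda_j(x)$ be the sum of $x$ over the arcs whose label contains $j$. A circulation is *feasible* if it respects the arc bounds and $\Lambda(x)\le P_L$, where $P_L=(P_j)_{j\in L}$. It is *optimal* if it is a cheapest feasible integer circulation.

An integer circulation uses one selector arc per tile. The *mode* of the tile is $(a,T)$, where $T$ is the label of that arc, and $a=1$ if the arc enters $i$ and $a=0$ otherwise. The circulation defines a placement $S(x)$ by $S_i=T\cup\{f:x_{if}=1\}$.

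**Lemma 1.** *Every feasible placement $S$ equals $S(x)$ for a feasible integer circulation $x$ of cost $C(S)$. For every feasible integer circulation $x$, the placement $S(x)$ is feasible and costs at most $\mathrm{cost}(x)$.*

*Proof.* Write $S_i=T\cup X$ with $T\subseteq L$ and $X\subseteq F$. In mode $(1,T)$, conservation forces $X\neq\emptyset$, and the tile contributes
$$\sum_{j\notin T}\ell_{ij}-\sum_{f\in X}\ell_{if}=C_i(T\cup X).$$
In mode $(0,T)$ it contributes $C_i(T)-\sum_{f\in X}\ell_{if}$. This equals $C_i(T\cup X)$ if $X=\emptyset$. Otherwise it is at least $C_i(T\cup X)$, since $C_i(T)\ge\sum_{j\notin T}\ell_{ij}$. The loads are $\Lambda_j(x)$ and $x_{fo}$, so the second claim follows.

For the first claim, use mode $(0,T)$ if $X=\emptyset$. Otherwise use mode $(1,T)$ and send $|X|-1$ units along $o\to i$. ∎

By a *cycle* we mean a simple undirected cycle of $G$ that avoids the fixed arcs, viewed as a circulation with entries $0,\pm1$. Two parallel arcs form a cycle. A cycle *touches* tile $i$ if it contains $i$ or $i'$.

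**Lemma 2.** *A cycle $g$ contains at most two selectors, satisfies $\Lambda(g)\in\{-2,\dots,2\}^s$, and touches at most $m+1$ tiles.*

*Proof.* A cycle of length two contains at most one selector and touches at most one tile. On a longer cycle, each selector $i'$ lies between its only two neighbors, $o$ and $i$. Since $o$ has at most two neighbors on the cycle, there are at most two selectors. The nodes other than $o$ and the selectors form a path or cycle that alternates between tile nodes and fast servers, so there are at most $m+1$ tile nodes.

At a selector, both arcs of the cycle are outgoing arcs of $G$, so they have opposite signs in $g$. Each selector therefore contributes a vector in $\{0,\pm1\}^s$ to $\Lambda(g)$. ∎

### 4.3 Model Analysis

**Table 1.** Notation

| Symbol | Description |
|---|---|
| $N$, $M$ | Numbers of tiles and of MEC servers |
| $F$, $m$ | The fast servers and their number |
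| $L$, $s$ | The slow servers and their number |
| $\Lambda(x)$ | Loads of the slow servers under $x$ |
| $\Gamma(q)$ | Update size |
| $R$ | $\lfloor(s+1)10^s s^{s/2}\rfloor$, with $0^0=1$ |

With equal delays, one augmenting path absorbs a new slot. We show that in general $R$ cycles suffice.

**Lemma 3.** *If a finite list of vectors in $\{-2,\dots,2\}^s$ sums to zero, then each member lies in a zero-sum sublist with at most $R$ members.*

*Proof.* The case $s=0$ is trivial. Otherwise, take a minimal zero-sum sublist containing the given member. It has no nonempty proper zero-sum sublist, because that sublist or its complement would contain the member.

Let the columns of $B$ be its distinct vectors, of which there are at most $5^s$, and let $\nu$ be the vector of their multiplicities. Then $\nu$ lies in the cone $\{y\ge0:By=0\}$. By Cramer's rule and Hadamard's inequality, each extreme ray of this cone has an integer generator with at most $s+1$ nonzero entries, each at most $(2\sqrt s)^s$. By Carathéodory's theorem, $\nu=\sum_t\lambda_ty_t$ for at most $5^s$ such generators, with $\lambda_t\ge0$.

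If some $\lambda_t>1$, then $y_t$ describes a nonempty proper zero-sum sublist. Hence all $\lambda_t\le1$, and $\|\nu\|_1\le5^s(s+1)(2\sqrt s)^s$. ∎

**Lemma 4.** *Let $x$ be an optimal circulation for $P$, and let $j$ be any server. Some optimal circulation for $P+\mathbf e_j$ has the form $x+g$, where $g$ is a sum of at most $R$ cycles.*

*Proof.* Let $x'$ be optimal for $P+\mathbf e_j$. Decompose $x'-x$ into cycles $g_1,\dots,g_t$ whose signs agree with those of $x'-x$. Let $\sigma,\sigma'\ge0$ be the vectors of unused slow capacity under $x$ and $x'$. Decompose $\sigma'-\sigma$ into signed unit vectors whose signs agree with it. Form a list of these unit vectors and of $\Lambda(g_1),\dots,\Lambda(g_t)$, and mark one member as follows.

- If $j$ is slow, append $-\mathbf e_j$ and mark it.
- If $j$ is fast, we may assume $x'_{jo}=P_j+1$, since otherwise $x'$ is feasible for $P$ and $g=0$ works. Some cycle $g_r$ then has value $+1$ on $j\to o$. Mark $\Lambda(g_r)$.

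In both cases the list sums to zero. By Lemma 3, it has a zero-sum sublist with at most $R$ members that includes the marked one. Let $g$ be the sum of the cycles in this sublist, and $u$ the sum of its unit vectors that came from $\sigma'-\sigma$.

On every arc, $x+g$ and $x'-g$ lie between $x$ and $x'$. Likewise $\sigma+u$ and $\sigma'-u$ lie between $\sigma$ and $\sigma'$, so they are nonnegative. Because the sublist sums to zero, they are the unused slow capacities of $x+g$ under $P+\mathbf e_j$ and of $x'-g$ under $P$. If $j$ is fast, the marked cycle gives $(x'-g)_{jo}\le P_j$.

Thus $x+g$ is feasible for $P+\mathbf e_j$, and $x'-g$ is feasible for $P$. Optimality of $x$ gives $\mathrm{cost}(x)\le\mathrm{cost}(x'-g)$, that is, $\mathrm{cost}(x+g)\le\mathrm{cost}(x')$. ∎

**Theorem 1.** *For every delay vector, $\Gamma(q)\le(m+1)(s+1)10^s s^{s/2}$.*

*Proof.* By Lemma 1, an optimal placement equals $S(x)$ for an optimal circulation $x$. With $g$ from Lemma 4, the placement $S(x+g)$ is optimal for $P+\mathbf e_j$. It differs from $S(x)$ only on tiles touched by the cycles, and there are at most $(m+1)R$ of these by Lemma 2. ∎

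**Optimization 1.** Add the slots one at a time, and change at most $2R$ modes in each step.

**Theorem 2.** *An optimal placement can be computed*

*(a) deterministically in time $f(s)\cdot|I|^{O(1)}$, where $|I|$ is the binary input length and $f(s)=2^{O((s+1)R)}$;*

*(b) with probability at least $2/3$ in time $2^{O(s^2\log(s+1))}(NMW)^{O(1)}$, if all $\ell_{ij}(k)$ and $c_{ij}$ are integers at most $W$, where $W\ge1$.*

*Proof.* We may assume $P_j\le N$. Start with zero capacities and the empty placement, and add the at most $NM$ slots one at a time. Let $x$ be the current optimal circulation. By Lemmas 2 and 4, some optimal circulation for the next capacities changes the modes of at most $2R$ tiles. It suffices to find a cheapest feasible integer circulation of this kind.

(a) Enumerate the number $t\le2R$ of tiles that change mode. Enumerate a family of colorings of the tiles with $t$ colors such that any $t$ tiles get distinct colors in some member. Such a family has size $2^{O(t)}\log(N+1)$ and can be built in time $2^{O(t)}N^{O(1)}$ [19]. For each color, enumerate an old mode and a new mode. We then require exactly one tile of each color to make this change, and all other tiles to keep their modes. The requirement determines $\Lambda$, and we discard it if $\Lambda$ exceeds the capacities.

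The *candidates* of a color are its tiles that have the prescribed old mode. Let $\Delta_i$ be the change in the cost of the selector arc if candidate $i$ is chosen. Delete all selectors, and force one unit from $o$ into each tile node whose old mode has $a=1$. Treat each color as follows.

- If $a$ does not change, choose the candidate with the least $\Delta_i$.
- If $a$ changes from 0 to 1, add a node that receives exactly one unit from $o$ and has an arc of cost $\Delta_i$ to each candidate $i$.
- If $a$ changes from 1 to 0, add a node that sends exactly one unit to $o$ and has an arc of cost $\Delta_i$ from each candidate $i$.

The net amount that these forced units and new arcs bring to a tile node is its new value of $a$. So one minimum-cost circulation gives the best solution that meets the requirement. We keep the best solution over all requirements.

(b) Number the slow servers $1,\dots,s$. For an integer circulation $y$ within the arc bounds, let $\chi(y)\in[0,N]$ be its flow on the selector arcs not used by $x$. This is the number of changed modes. Also $0\le\mathrm{cost}(y)\le NMW$. Define the linear weight
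$$\omega(y)=\chi(y)+(N+1)\Big(\mathrm{cost}(y)+(NMW+1)\sum_{j=1}^s(4R+1)^{j-1}\Lambda_j(y)\Big).$$
Its value determines $\chi(y)$ and $\mathrm{cost}(y)$. If $\chi(y)\le2R$, it also determines $\Lambda(y)$, because then $|\Lambda_j(y)-\Lambda_j(x)|\le2R$. Enumerate all values of $(\chi,\mathrm{cost},\Lambda)$ in these ranges with $\chi\le2R$ and $\Lambda$ within the capacities. For each, search for a circulation of exactly the corresponding weight.

This search is an exact matching problem. Split all arcs into unit arcs, and take a left and a right copy of each. Whenever $e$ ends where $e'$ begins, join left $e$ to right $e'$ with weight $\omega_e$. Join the two copies of each non-fixed arc with weight 0. Perfect matchings correspond to arc-disjoint closed trails covering the fixed arcs, and hence to integer circulations of the same weight.

A perfect matching of prescribed weight can be found in randomized time polynomial in the graph size and the largest absolute weight [20, 21]. These quantities and the number of searches are at most $2^{O(s^2\log(s+1))}(NMW)^{O(1)}$. Repetition makes the total error probability at most $1/3$. ∎

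**Optimization 2.** Round a fractional circulation along cycles, so that errors arise only on the slow servers.

We use Spencer's theorem [16] in its deterministic form [22]: for $n$ sets on at most $n$ points, a $\pm1$ coloring with all set sums $O(\sqrt n)$ in absolute value can be found in polynomial time. A row with entries in $\{-2,\dots,2\}$ is a signed sum of four $0/1$ rows. Hence any $t\le s$ vectors in $\{-2,\dots,2\}^s$ can be signed so that their sum has $\ell_\infty$ norm at most $K_0\sqrt s$, where $K_0$ is an absolute constant.

**Theorem 3.** *A deterministic polynomial-time algorithm finds a placement of cost at most $\mathrm{OPT}$ with $n_f\le P_f$ on every fast server and $n_j\le P_j+K_0\sqrt s+1$ on every slow server.*

*Proof.* Consider the linear program that minimizes cost over all feasible real circulations. Its value is at most $\mathrm{OPT}$ by Lemma 1. The capacities of the selector arcs are implied by conservation, so apart from nonnegativity there are polynomially many constraints.

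To separate its dual, we are given prices $p\ge0$ on $L$ and must minimize the arc cost plus $\sum_{j\in T}p_j$ over each family of parallel selector arcs. For the arcs $i'\to i$, each $j$ is decided independently. For the arcs $i'\to o$, try $T=\emptyset$ and each choice of a fastest member $k\in T$. Any other slow server $j$ with $q_j\ge q_k$ is then included exactly when $p_j<\ell_{ij}(k)$. The ellipsoid method [23] therefore gives an optimal solution of polynomial support. Delete the unused selector arcs and compute an optimal vertex $x$.

Let $E^*$ be the set of arcs on which $x$ is not an integer. It contains no fixed arc. The space of circulations supported on $E^*$ has dimension at most $s$. Otherwise it would contain some $g\ne0$ with $\Lambda(g)=0$, and $x$ would not be a vertex.

Choose the least $r_0\ge0$ with $2^{r_0}\ge|E^*|$. By the integrality of minimum-cost flows, we can find a circulation $y$ with $\mathrm{cost}(y)\le\mathrm{cost}(x)$ that rounds each $x_e$ up or down to a multiple of $2^{-r_0}$. Then $\|\Lambda(y-x)\|_\infty\le1$.

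Now perform the following step for $r=r_0,\dots,1$, with $2^ry$ integral at its start. The arcs on which $2^ry$ is odd lie in $E^*$, and by conservation every node meets an even number of them. Split them into arc-disjoint cycles $g_1,\dots,g_t$. These are linearly independent, so $t\le s$. By Lemma 2 and Spencer's theorem, some signed sum $g=\sum\pm g_k$ has $\|\Lambda(g)\|_\infty\le K_0\sqrt s$. Replacing $g$ by $-g$ if necessary, we have $\mathrm{cost}(g)\le0$. Add $2^{-r}g$ to $y$. Then $2^{r-1}y$ is integral, and $\lfloor x\rfloor\le y\le\lceil x\rceil$ still holds.

The final $y$ is integral, respects all arc bounds, and costs at most $\mathrm{OPT}$. Moreover $\|\Lambda(y-x)\|_\infty\le1+K_0\sqrt s\sum_{r\ge1}2^{-r}$. Output $S(y)$ and apply Lemma 1 with the enlarged capacities. ∎

## 5 Worst-Case Evaluation

We evaluate the three results against constructed instances. All of them are *plain*, meaning that all requests have the same size. A request answered by another server $k$ then takes time $d_k=\tau+q_k$, where $\tau>0$ is the transmission time, and one answered by the cloud takes time $D>\max_kd_k$. Thus
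$$C_i(X)=\delta(X)\sum_{j\notin X}w_{ij},\qquad\delta(X)=\min_{k\in X}d_k,\qquad\delta(\emptyset)=D.$$
We use rational demands $w_{ij}$, which can be scaled to integers without changing the optimal placements. Assume $s\ge1$. Let $d$ be the value of $d_k$ on the fast servers, let $d'$ be its least value on the slow servers, and put
$$\kappa=\frac{d'-d}{d'+d}\in(0,1).$$

### 5.1 Test Instances

Give each slow server the price $p_j=1$ and each fast server the price $p_f=\varepsilon>0$. Put
$$\pi_i(X)=C_i(X)+\sum_{j\in X}p_j,\qquad\rho_i(X)=\pi_i(X)-\min\pi_i.$$
Call $X$ a *best set* of tile $i$ if $\rho_i(X)=0$. With $V=\sum_i\min\pi_i-\sum_jp_jP_j$, every placement satisfies
$$C(S)=V+\sum_i\rho_i(S_i)+\sum_jp_j(P_j-n_j).\tag{1}$$

A placement is *tight* if every tile is on a best set and every server is exactly full. By (1), $\mathrm{OPT}=V$ if and only if a tight placement exists. In that case the optimal placements are exactly the tight ones.

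**Lemma 5.** *Demands can be chosen to give the following tiles, for any $f\in F$.*

*(i) Switch. If $\emptyset\ne T\subseteq L$ and $\varepsilon\le\kappa|T|$, there is a tile whose best sets are exactly $\{f\}$ and $T$. With $\mu=\varepsilon/(2|T|)$, it satisfies $\rho(X)\ge\mu|X\cap L|$ if $X$ meets $F$, and $\rho(X)\ge\mu|X\triangle T|$ otherwise.*

*(ii) Link. If $\varepsilon\le1$ and $f'\in F\setminus\{f\}$, there is a tile whose best sets are exactly $\{f\}$ and $\{f'\}$.*

*(iii) Filler. If $\varepsilon\le1$, there is a tile whose best sets are exactly $\{f\}$ and $\emptyset$.*

*Proof.* (i) Put
$$\eta=\frac{\min(\varepsilon,1)}{2D},\qquad\theta=\frac{\varepsilon-\eta\,\delta(T)}{|T|},\qquad w=\frac{1-\theta}{d}.$$
Then $\mu\le\theta\le\kappa$ and $wd'\ge(1-\kappa)d'/d=1+\kappa$. The tile has demand $\eta$ at $f$, demand $w$ at each server of $T$, and no other demand. By the choice of $\theta$,
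$$\pi(\{f\})=\varepsilon+(1-\theta)|T|=|T|+\eta\,\delta(T)=\pi(T).$$

If $X$ meets $F$, then
$$\pi(X)-\pi(\{f\})=\varepsilon(|X\cap F|-1)+\eta d\,[f\notin X]+\theta|X\cap T|+|(X\cap L)\setminus T|.$$
This is at least $\mu|X\cap L|$, and it vanishes only for $X=\{f\}$.

If $X\subseteq L$, then
$$\pi(X)-\pi(T)=|X\setminus T|+(w\delta(X)-1)|T\setminus X|+\eta(\delta(X)-\delta(T)).$$
The last term is nonnegative if $X\subseteq T$, and at least $-1/2$ otherwise. The total is therefore at least $\frac12|X\setminus T|+\kappa|T\setminus X|$. This is at least $\mu|X\triangle T|$, since $\mu\le\kappa/2$.

(ii) Put demand $\varepsilon/D$ at $f$ and at $f'$. The two singletons have $\pi=\varepsilon+\varepsilon d/D<2\varepsilon$. The empty set and all sets containing both servers have $\pi\ge2\varepsilon$. A nonempty set containing neither has $\pi\ge\varepsilon+2\varepsilon d/D$. Adding other servers to $\{f\}$ or $\{f'\}$ only adds their prices.

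(iii) Put demand $\varepsilon/D$ at $f$. Then $\pi(\emptyset)=\pi(\{f\})=\varepsilon$, and every other set has $\pi>\varepsilon$. ∎

A switch trades one slot on a fast server for one slot on each server of an arbitrary slow set. This is the source of all three lower bounds.

### 5.2 Update Size

The next lemma is a version of the Alon–Vu bound [15]. Since we need determinant $\pm1$, the Appendix gives a full proof.

**Lemma 6.** *For every $s\ge1$ there is a matrix $A\in\{0,1\}^{s\times s}$ with $\det A=\pm1$ such that some entry of $A^{-1}\mathbf e_1$ has absolute value at least $8^{-s}s^{s/2}$.*

**Theorem 4.** *For every delay vector with $s\ge1$, there is a plain instance with a slow server $1$ such that every optimal placement for $P$ differs from every optimal placement for $P+\mathbf e_1$ on at least $m\,8^{-s}s^{s/2}$ tiles. Hence $\Gamma(q)\ge m\,8^{-s}s^{s/2}$.*

*Proof.* Take $A$ from Lemma 6 and identify its rows with the slow servers. Its columns define nonempty sets $T_1,\dots,T_s\subseteq L$. The vector $z=A^{-1}\mathbf e_1$ is integral. Let $z_a$ be an entry of largest absolute value, and put $Z=\|z\|_1$.

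Let $F=\{f_1,\dots,f_m\}$ and $\varepsilon=\kappa$. Create $2Z$ tiles of each of the following types:

- a switch between $\{f_1\}$ and $T_a$;
- a switch between $\{f_m\}$ and $T_c$, for each $c\ne a$;
- a link between $f_t$ and $f_{t+1}$, for each $t<m$;
- a filler at $f_m$.

Let $P$ be the loads obtained when every type is split evenly between its two best sets.

Consider any placement that uses only best sets. Say that $Z+y_c$ switches of type $c$ are on $T_c$, that $Z+\lambda_t$ links of type $t$ are on $f_t$, and that $Z+\phi$ fillers are stored. Let $\xi\in\{0,1\}$. The placement is tight for $P+\xi\mathbf e_1$ exactly when
$$Ay=\xi\mathbf e_1,\qquad\lambda_t=y_a\ \ (t<m),\qquad\phi=\sum_cy_c.$$
These conditions express, in turn, the loads of the slow servers, the loads of $f_1,\dots,f_{m-1}$, and the total load of $F$.

The unique solution has $y=\xi z$, and all its entries are integers in $[-Z,Z]$. So tight placements exist for both capacity vectors, and all optimal placements have these counts. Between $\xi=0$ and $\xi=1$, the count changes by $|z_a|$ for switch type $a$ and for each of the $m-1$ link types. At least $m|z_a|$ tiles must therefore change. ∎

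Theorems 1 and 4 differ by a factor $2^{O(s)}$. They give $\Gamma=\Theta(M)$ for $s=1$ and $\Gamma=M^{(1/2+o(1))M}$ for $m=1$. Any such lower-bound instance must have a catalog at least as large as the update. The remaining constructions have polynomial size.

### 5.3 Run Time

Fix rationals $0<d<d'<D$. A *one-fast instance* is a plain instance with one server of delay $d$, with $s$ servers of delay $d'$, and with cloud delay $D$.

We reduce from deciding whether $Ay=b$ has a solution $y\in\{0,1\}^n$, where $A\in\{0,1\}^{s\times n}$ and $b\in\mathbb Z_{\ge0}^s$. Three facts about this problem are known.

- It is NP-hard, since it contains Exact Cover.
- Under the Exponential Time Hypothesis (ETH), it has no $2^{o(s\log s)}n^{O(1)}$ algorithm. Knop et al. [24, Theorem 1] prove this for nonnegative integer variables with $n,\|b\|_\infty=O(s\log s)$. Taking $\|b\|_\infty$ copies of each column makes the variables binary.
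- The ILP Hypothesis of Rohwedder and Węgrzycki is equivalent to the statement that it has no $2^{O(s^{2-\zeta})}n^{O(1)}$ algorithm for any $\zeta>0$ [25, Theorem 2].

**Theorem 5.** *For any fixed rationals $0<d<d'<D$, computing $\mathrm{OPT}$ on one-fast instances is NP-hard. For integer costs at most $W$, time $2^{o(s\log s)}(NW)^{O(1)}$ is impossible under ETH. Time $2^{O(s^{2-\zeta})}(NW)^{O(1)}$ with $\zeta>0$ is impossible under the ILP Hypothesis.*

*Proof.* Delete the zero columns of $A$, and let $n$ be the number that remain. Take $\varepsilon=\kappa$. For each column create a switch between $\{f\}$ and the support of the column, and add $n$ fillers. Set $P_L=b$ and $P_f=n$.

In a tight placement, the switches stored on slow servers give a solution of $Ay=b$. Conversely, a solution $y$ together with $\|y\|_1$ stored fillers is a tight placement. So the system is solvable exactly when $\mathrm{OPT}=V$.

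Multiplying the demands by a constant times $\mathrm{lcm}(1,\dots,s)=2^{O(s)}$ makes all demands and costs integers, with $W=2^{O(s)}$. The three claims follow from the three facts above. ∎

The reduction is deterministic, so the bounds extend to randomized algorithms under the randomized forms of the hypotheses. The exponent in Theorem 2(b) is then optimal up to a factor $s^{o(1)}$.

The reduction also gives a conditional answer to the question of Pintér and Stangl [9]. In their problem HomNC, each user is adjacent to some caches and earns a tile-dependent weight for each tile stored on at least one of them.

**Corollary 1.** *HomNC with $M$ caches has no $2^{o(M\log M)}|I|^{O(1)}$ algorithm under ETH, and no $2^{O(M^{2-\zeta})}|I|^{O(1)}$ algorithm with $\zeta>0$ under the ILP Hypothesis.*

*Proof.* In a one-fast instance, a request at $j$ for a tile stored on $X$ saves
$$(D-d')[X\neq\emptyset]+(d'-d)[X\cap\{f,j\}\ne\emptyset]+d\,[j\in X]$$
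relative to the cloud. So the total saving is the objective of a HomNC instance with $s+1$ caches and three users per server. ∎

### 5.4 Spare Storage

An instance of three-dimensional matching has three classes of $n$ elements, and a family of triples with one element from each class. Petrank [26] proves that there are constants $\gamma>0$ and $B$ for which the following is NP-hard. Given an instance with each element in at most $B$ triples, distinguish the case that a perfect matching exists from the case that every matching has at most $(1-\gamma)n$ triples.

**Theorem 6.** *For any fixed rationals $0<d<d'<D$ there is $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, on every one-fast instance, a placement with cost at most $\mathrm{OPT}$ and $n_j\le P_j+c\sqrt s$ on all servers.*

*Proof.* Take a matching instance with $N$ triples, where we may assume $2\le n\le N\le Bn$. Put $k=200Bn$. For each class, draw $k$ independent uniformly random subsets. Create one slow server for each subset and one for its complement in the class. Thus $s=6k$, and each slow server $j$ has a set $U_j$ of elements.

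For a triple $t$, let $T_t=\{j:t\cap U_j\ne\emptyset\}$, which has exactly $s/2$ members. Take $\varepsilon=\kappa s/2$, and create one switch between $\{f\}$ and $T_t$ for each triple. In Lemma 5 we then have $\mu=\kappa/2$. Set $P_j=|U_j|$ and $P_f=N-n$.

If a perfect matching exists, put its triples on their sets $T_t$ and all other triples on $f$. This placement is tight, so $\mathrm{OPT}=V$.

Now suppose that every matching has at most $(1-\gamma)n$ triples. For a set $Y$ of triples, let $y_j=|\{t\in Y:j\in T_t\}|$. We claim that, with probability at least $2/3$,
$$\sum_{j\in L}|y_j-P_j|\ge\frac{\gamma s\sqrt n}{288}\qquad\text{for all }Y.\tag{2}$$

Fix $Y$, and let $v_e+1$ be the number of its triples that contain element $e$. Then $y_j-P_j=\sum_{e\in U_j}v_e$. Deleting at most $\sum_e\max(v_e,0)$ triples turns $Y$ into a matching, and $|Y|\ge n-\sum_e\max(-v_e,0)$. Hence $\|v\|_1\ge\gamma n$. By the Cauchy–Schwarz inequality, the restriction $\bar v$ of $v$ to some class has $\|\bar v\|_2\ge\gamma\sqrt n/3$.

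A complementary pair of servers of this class contributes at least $|Q|$ to the sum in (2), where $Q=\sum_e\pm\bar v_e$ has independent uniform signs. We have $\mathbb EQ^2=\|\bar v\|_2^2$ and $\mathbb EQ^4\le3\|\bar v\|_2^4$. By the Paley–Zygmund inequality, $|Q|\ge\|\bar v\|_2/2$ with probability at least $3/16$.

By Hoeffding's inequality, this happens for at least $k/8$ of the $k$ pairs, except with probability $e^{-k/128}$. These pairs contribute at least $(k/8)\gamma\sqrt n/6$, which is the bound in (2). A union bound over $Y$ gives failure probability at most $2^{Bn}e^{-k/128}<1/3$, proving the claim.

Assume (2), and let $S$ be a placement with $C(S)\le V$ and $n_j\le P_j+h$ for all $j$, where $h\ge0$. The prices sum to at most $2s$, so (1) gives
$$\sum_t\rho_t(S_t)+\sum_jp_j(P_j+h-n_j)\le2hs.$$
All terms on the left are nonnegative. In particular,
$$\sum_{j\in L}|n_j-P_j|\le\sum_{j\in L}(P_j+h-n_j)+hs\le3hs.$$
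Let $Y=\{t:f\notin S_t\}$. By Lemma 5(i),
$$\sum_{j\in L}|n_j-y_j|\le\frac2\kappa\sum_t\rho_t(S_t)\le\frac{4hs}{\kappa}.$$
Together these give $\sum_{j\in L}|y_j-P_j|\le7hs/\kappa$. By (2), $h\ge\kappa\gamma\sqrt n/2016$. Since $s=1200Bn$, this exceeds $c\sqrt s$ for $c=\kappa\gamma/(10^5\sqrt B)$.

Run the supposed algorithm, and accept if its output costs at most $V$ and exceeds no capacity by more than $c\sqrt s$. We always accept in the first case, and we reject with probability at least $2/3$ in the second. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 6 Conclusion

The short updates behind OKSP survive a bounded number of slow servers, but a single fast server destroys them. For every delay vector with $s\ge1$, the update size is $(M-s)s^{s/2}$ up to a factor $2^{O(s)}$. Exact placement is fixed-parameter tractable in $s$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the spare storage needed to match the optimum in polynomial time is $\Theta(\sqrt s)$ slots per server in the worst case.

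Two gaps remain. The deterministic exact algorithm is doubly exponential in $s\log s$, while the faster one is randomized and pseudo-polynomial. We do not know whether deterministic time $2^{\mathrm{poly}(s)}|I|^{O(1)}$ is possible. Our results also do not cover queuing delays that depend on the placement.

## Appendix – Proof of Lemma 6

The construction follows the method of [14, 15]. Subsets are listed in a nearly continuous order, and each row amplifies the coefficient of the preceding subset.

**Powers of two.** Let $n=2^k$. We construct a $0/1$ matrix of order $n$ and determinant $\pm1$ whose inverse has an entry of absolute value at least $4^{-n}n^{n/2}$. For $k\le1$ the identity matrix works, so let $k\ge2$.

The subsets of $[k]$ of a given size can be listed so that consecutive ones differ by exchanging one element (the revolving-door order). By symmetry, the list can start at any of them. We can therefore list the subsets of size at least 2 as $\alpha_1,\alpha_2,\dots,[k]$, in nondecreasing size, so that each arises from its predecessor by exchanging or adding one element. Put the subsets of size at most 1 before them.

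For $x\in\{0,1\}^k$, define
$$\varphi_J(x)=\prod_{i\in J}(-x_i),\qquad\psi_\alpha=\frac{1+\prod_{i\in\alpha}(1-2x_i)}2=\varphi_\emptyset+\sum_{\emptyset\ne J\subseteq\alpha}2^{|J|-1}\varphi_J.$$
The function $\psi_\alpha$ takes values in $\{0,1\}$.

For $|\alpha|\le1$ and for $\alpha=\alpha_1$, let $h_\alpha=(-1)^{|\alpha|}\varphi_\alpha$. For any other $\alpha$, let $\alpha'$ be its predecessor and $\beta=\alpha\cap\alpha'$, so that $\alpha=\beta\cup\{a\}$ for some element $a$. Put
$$h_\alpha=\psi_{\alpha'}-\varphi_\alpha-\sum_{J\in\{\beta,\alpha'\}}\varphi_J,$$
where the sum has one term if $\beta=\alpha'$.

This function takes values in $\{0,1\}$. If $x_i=0$ for some $i\in\beta$, then $h_\alpha=\psi_{\alpha'}$. Otherwise put $\sigma=(-1)^{|\beta|}$, so that $\varphi_\beta=\sigma$ and $\varphi_\alpha=-\sigma x_a$. If $\alpha'=\beta$ then $\psi_{\alpha'}=(1+\sigma)/2$, and if $\alpha'\ne\beta$ then $\psi_{\alpha'}-\varphi_{\alpha'}=(1+\sigma)/2$. In both cases $h_\alpha=(1-\sigma)/2+\sigma x_a$, which is $x_a$ or $1-x_a$.

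Let $A=(h_\alpha(x))_{\alpha,x}$. The matrix $(\varphi_J(x))_{J,x}$ is triangular with diagonal entries $\pm1$ when each point is identified with its support. Each $h_\alpha$ is $\pm\varphi_\alpha$ plus a combination of earlier $\varphi_J$. Hence $\det A=\pm1$.

Let $z$ solve $Az=\mathbf e_{\alpha_1}$, and put $u_J=\sum_x\varphi_J(x)z_x$. Then $u_J=0$ for $|J|\le1$, and $u_{\alpha_1}=1$. Each later row expresses $u_\alpha$ as a nonnegative combination of earlier $u_J$, in which $u_{\alpha'}$ has coefficient $2^{|\alpha'|-1}-1$. By induction all $u_J$ are nonnegative, and
$$|z_{(1,\dots,1)}|=u_{[k]}\ge\prod_{2\le|\alpha|<k}\big(2^{|\alpha|-1}-1\big)\ge\prod_{2\le|\alpha|<k}2^{|\alpha|-2}=2^{nk/2-2n+4}.$$
Move row $\alpha_1$ to the top. For $n=32$ the first product is $3^{10}7^5>9\cdot10^8$, which gives the example in Sect. 1.

**General order.** Suppose $A$ and $A'$ have determinant $\pm1$, the $a$-th entry of $A^{-1}\mathbf e_1$ is $U$, and some entry of $A'^{-1}\mathbf e_1$ is $U'$. Let $E$ have a single 1, in row 1 and column $a$. Then
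$$\begin{pmatrix}A&0\\E&A'\end{pmatrix}$$
has determinant $\pm1$, and the first column of its inverse contains $-UU'$.

Write $s=n_1+n_2+\cdots$ with decreasing powers of two, and combine the corresponding matrices in this way. We obtain an entry of absolute value at least
$$\prod_t4^{-n_t}n_t^{n_t/2}=4^{-s}s^{s/2}2^{-sH/2},$$
where $H$ is the entropy in bits of the distribution $(n_t/s)_t$. Each $n_t$ exceeds the sum of the later terms, so $\sum_{r\ge t}n_r\le2^{1-t}s$. Gibbs' inequality against the weights $2^{-t}$ then gives $H\le\sum_tt\,n_t/s\le2$. The entry is therefore at least $8^{-s}s^{s/2}$ in absolute value. ∎
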